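# A Sharp Contrast Threshold for Weak-Boundary Segmentation by Phase Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two structures with the same gray level can be told apart only through the thin gap between them, and noise may hide this gap at every pixel. Li, Sun, Song and Guo proposed a softmax Cahn–Hilliard model and a stabilized scalar auxiliary variable (SAV) scheme for this situation. We determine how weak a boundary the scheme can resolve. Consider an image of $N^d$ pixels, $d\in\{2,3\}$, with Gaussian noise of level $\sigma$, structures with radius of curvature at least $R$, and a gap of contrast $\delta$ whose width need not grow with $R$. Suppose that
$$\delta^2R^{(d-1)/2}\ge C\sigma^2\log N .$$
We prove that the time-discrete scheme, started from a seed and run with fixed fitting constants, fills the structure, never crosses the gap, and locates the boundary to within a bounded number of pixels. No method can do this below a small multiple of the same threshold. Global minimizers of the Chan–Vese energy need $\delta^2\ge c\sigma^2\log N$, whatever the length weight. The proof combines an order-preserving property, which the fourth-order scheme acquires for large time steps, with barriers that bend with the noise. We also remove a logarithmic loss from a known lower bound for detecting a thin curved band.

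## 1 Introduction

Medical and biological images often contain distinct objects with the same gray level, such as two bones at a joint. The only evidence that there are two objects is a thin, slightly darker gap. When its contrast is below the noise level, no small patch reveals the gap. A method must then collect evidence along a surface whose position it does not know. The basic question is how small the contrast may be.

Variational methods balance a fitting term against the size of the boundary [1, 2], and are often run by inflating a contour from a seed [3]. Li, Sun, Song and Guo [4] designed such a method for adjacent homogeneous structures. They give each label its own double-well phase field and couple the fields through a softmax fitting term. The energy is decreased by a mixed $L^2$–$H^{-1}$ flow, discretized with a stabilized version of the SAV method [5]. The scalar form of this flow is the Cahn–Hilliard/Allen–Cahn equation, whose noise-free interface limit is studied in [6, 7]. The theorems in [4] concern well-posedness and energy decay. Separation across weak, noisy boundaries, which is the purpose of the model, is supported there by experiments.

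Statistical limits for such problems have been studied separately. Korostelev and Tsybakov [8] found the minimax rates for estimating a smooth edge. Arias-Castro, Candès and Durand [9] located the detection threshold for a thin band of bounded curvature, up to a logarithmic factor. The estimators in these works, and the faint-edge algorithms of [10, 11], search explicitly through large families of curves or oriented windows. Guarantees for variational methods in noise mostly concern minimizers of convex energies, such as total variation denoising [12, 13]. To our knowledge, no phase-field iteration has been shown to reach the statistical limit for a weak boundary.

A front in a noisy image is also an interface in a random medium. The relevant balance between tension and disorder is the collective pinning heuristic of Larkin and Ovchinnikov [14]. Rigorous results for random obstacles include [15, 16, 17]. Barriers built from a one-dimensional profile are classical for the Allen–Cahn equation [18], also in periodic media [19, 20], and we build on that idea. Here, however, the evolution is a coupled fourth-order system, and the noise can exceed the signal by a power of $R$.

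The contributions are as follows.

- **Separation and localization.** The seeded scheme recovers each structure to within $O(1)$ pixels once $\delta^2R^{(d-1)/2}\ge C\sigma^2\log N$ (Theorem 4.5). No leakage occurs at any iteration. The result is uniform over all large time steps and uses no distance prior.

- **Optimality.** The threshold is sharp up to a constant among all methods, including its logarithm, in both dimensions (Theorem 5.1). The contrast it requires is smaller by a factor $R^{(d-1)/4}$ than that required by Chan–Vese minimizers (Proposition 2.3). In the plane, a further factor of order $\sqrt{\log R}$ makes even the existence of the gap undetectable (Theorem 5.2). This last bound removes the logarithmic loss in [9] for planar curves of bounded curvature.

- **Comparison for the fourth-order scheme.** Above an explicit time step, the linear part of the scheme preserves order (Proposition 3.2). The SAV factor stays close to one for all times (Lemma 3.3).

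Section 2 describes the images and the limitation of length-penalized minimization. Section 3 presents the scheme and the scope of the analysis. Section 4 proves the separation theorem, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Motivation and Background

### 2.1 Noisy Images of Homogeneous Structures

Let $d\in\{2,3\}$ and $\mathbb T=(\mathbb R/N\mathbb Z)^d$, with $N\ge16R$. Pixels are the integer points $j$ of $\mathbb T$. We observe
$$I_j=I_j^0+\sigma\xi_j,$$
where the $\xi_j$ are independent standard Gaussian variables. We identify $I$, $I^0$ and $\xi$ with their multilinear interpolants. For a set $E$, let $z_E$ be the signed distance to $\partial E$, positive inside.

**Definition 2.1 (Regularity and accuracy).** A connected open set $E$ with nonempty boundary is *$R$-regular* if each boundary point is touched by two open balls of radius $R$, one inside $E$ and one outside. A set $\widehat E$ is *$e$-accurate* for $E$ if
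$$\{z_E\ge e\}\subset\widehat E\subset\{z_E>-e\}.$$

**Definition 2.2 (Admissible image).** Let $E_1,\dots,E_m$ be disjoint $R$-regular sets, and write $z_a=z_{E_a}$. The image $I^0$ is *admissible*, with level $\theta$, contrast $\delta$, collar width $w$ and bound $M$, if $|I^0_j-\theta|\le M\delta$ for all $j$ and, for every $a$,
$$I_j^0\ge\theta+\delta\quad\text{if }z_a(j)\ge1,\qquad I_j^0\le\theta-\delta\quad\text{if }-w\le z_a(j)\le-1 .$$

No sign is prescribed beyond the collar, so another structure with the same gray level may begin there. The *two-level image* of a set equals $\theta+\delta$ at the pixels of the set and $\theta-\delta$ at the others.

### 2.2 Limitations of Length-Penalized Minimization

Up to normalization, the Chan–Vese energy with fitting constants of midpoint $\theta'$ is
$$\gamma\operatorname{Per}(F)-\int_F(I-\theta')\,dx,\qquad\gamma\ge0. \tag{2.1}$$
A large weight closes a thin gap, and a small weight lets the noise bridge it. No weight avoids both effects.

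**Proposition 2.3 (Failure of Chan–Vese minimizers).** *Fix an integer $w\ge2$. Let $N=16R$ and let $I^0$ be the two-level image of $\{w<|x_d|<6R\}$. There is $c(w)>0$ such that, if $\delta^2\le c(w)\sigma^2\log N$, the following holds with probability tending to one as $R\to\infty$. For all $\gamma\ge0$ and $|\theta'-\theta|\le\delta$, no minimizer of (2.1) both contains $\{2w\le|x_d|\le3w\}$ and avoids $\{|x_d|\le1\}$, up to null sets.*

*Proof.* Suppose that $F$ is such a minimizer. Adding the slab $\{|x_d|<2w\}$ lowers the perimeter by at least $2N^{d-1}$. By the law of large numbers, it raises the fitting term by at most $Cw(\delta+\sigma)N^{d-1}$. Hence $\gamma\le Cw(\delta+\sigma)$.

Let $B$ be a ball of radius $3w$ centered on $\{x_d=0\}$. The isoperimetric inequality gives $\operatorname{Per}(F\cap B)\ge\frac d{3w}|F\cap B|$, so
$$\operatorname{Per}(F\cup B)-\operatorname{Per}(F)\le\operatorname{Per}(B)-\operatorname{Per}(F\cap B)\le\tfrac d{3w}|B\setminus F| .$$
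Thus $B\subset F$ whenever $I-\theta'>\gamma d/(3w)$ on $B$. This holds if $\xi_j\ge C(1+\delta/\sigma)$ at all pixels within distance $2$ of $B$. That event has probability at least $\exp(-Cw^d(1+\delta/\sigma)^2)\ge N^{-1/2}$.

There are at least $cN/w$ balls for which these events are independent. With probability tending to one, some such ball therefore lies in $F$, a contradiction. ∎

A moving front can do better, for the following heuristic reason. Under a force of order $1/R$, a front of unit thickness is stiff over lengths of order $\sqrt R$. It responds to the average of about $R^{(d-1)/2}$ pixels along its own tangent plane. It thus acts as an oriented filter, although the equation is isotropic. Section 4 makes this rigorous.

## 3 Main Method

### 3.1 Variational Formulation and Time Discretization

Fix $\beta>0$ and parameters satisfying
$$1<\alpha<\varepsilon^2,\qquad\tau\ge\tau_0:=\frac{4\varepsilon^2}{(\varepsilon^2-\alpha)^2}. \tag{3.1}$$
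For example, $\varepsilon=\alpha=2$ allows every $\tau\ge4$. Let $U=(u_0,\dots,u_m)$, where $0$ is the background label, and put
$$W(u)=\tfrac12u^2(1-u)^2,\qquad\Phi_a(U)=\frac{e^{\beta u_a}}{\sum_be^{\beta u_b}}.$$
The energy of [4], without its distance prior, is
$$\mathcal E(U)=\sum_{a=0}^m\int_{\mathbb T}\Big(\frac{\varepsilon^2}2|\nabla u_a|^2+W(u_a)+\lambda\Phi_a(U)(I-c_a)^2\Big)dx .$$
We take $c_0=\theta-\delta$ and $c_1=\dots=c_m=\theta+\delta$. The fitting costs of the structures then coincide. Set
$$\eta=4\lambda\beta\delta^2,\qquad H=\eta\,\frac{I-\theta}\delta,\qquad\mathcal L=\alpha-\varepsilon^2\Delta .$$
Then $\mathcal E=\frac12\sum_a\langle u_a,\mathcal Lu_a\rangle+\mathcal E_1$, where
$$\mathcal E_1(U)=\int_{\mathbb T}\Big(\sum_a\big(W(u_a)-\tfrac\alpha2u_a^2\big)+\frac{\Phi_0H}\beta+\frac{(H-\eta)^2}{4\beta\eta}\Big)dx. \tag{3.2}$$
The variational derivatives of $\mathcal E_1$ are $B_a=W'(u_a)-\alpha u_a+F_a$, with
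$$F_0=\Phi_0(1-\Phi_0)H,\qquad F_a=-\Phi_0\Phi_aH\quad(a\ge1).$$
Let $Q=\sqrt{\mathcal E_1+C_0}$ with $C_0\ge N^{d+2}$, and let $r^0=Q(U^0)$. The stabilized SAV scheme of [4] is
$$\begin{aligned}u_a^{n+1}-u_a^n&=-\tau(1-\Delta)\big(\mathcal Lu_a^{n+1}+\zeta_nB_a(U^n)\big),\qquad\zeta_n=\frac{r^{n+1}}{Q(U^n)},\\ r^{n+1}-r^n&=\frac1{2Q(U^n)}\sum_a\langle B_a(U^n),u_a^{n+1}-u_a^n\rangle .\end{aligned} \tag{3.3}$$
Each step is a uniquely solvable linear problem. The modified energy $\frac12\sum_a\langle u_a^n,\mathcal Lu_a^n\rangle+(r^n)^2$ is nonincreasing by [4, Theorem 4.1], whose proof uses only that the linear operators are self-adjoint and positive definite.

We start from *seeds*. This means that $u_0^0=0$ and that, for $a\ge1$, the function $u_a^0:\mathbb T\to[0,1]$ is $1$-Lipschitz, equals one on some ball of radius $R/2$, and vanishes outside $\{z_a\ge R/4\}$. The output is
$$\widehat E_a^n=\{u_a^n>1/2\}.$$

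**Remark 3.1 (Scope of the analysis).** Our setting differs from the computations in [4] in three respects. The constants $c_a$ are fixed rather than updated. Space is continuous, so only the time discretization is analyzed. The background is not seeded, and is read off as the complement of the sets $\widehat E_a^n$ rather than by the largest softmax value.

### 3.2 Order Preservation

Put $J=\tau^{-1}(1-\Delta)^{-1}$ and $P=(J+\mathcal L)^{-1}$. The first line of (3.3) becomes
$$u_a^{n+1}=P\big[Ju_a^n+\zeta_n\big(\alpha u_a^n-W'(u_a^n)-F_a(U^n)\big)\big]. \tag{3.4}$$

**Proposition 3.2 (Positivity for large time steps).** *Under (3.1), $J$ and $P$ map nonnegative functions to nonnegative functions. Moreover, $J1=1/\tau$ and $P1=(\alpha+1/\tau)^{-1}$.*

*Proof.* As a function of $y=-\Delta$,
$$P=\frac{1+y}{(1+y)(\alpha+\varepsilon^2y)+1/\tau}.$$
The denominator has discriminant $(\varepsilon^2-\alpha)^2-4\varepsilon^2/\tau\ge0$. At its roots $-y_1,-y_2$, the product $(1+y)(\alpha+\varepsilon^2y)$ is negative. Hence $y_1,y_2\in(\alpha/\varepsilon^2,1)$, and
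$$P=\varepsilon^{-2}(y_1-\Delta)^{-1}\big[1+(1-y_2)(y_2-\Delta)^{-1}\big].$$
These resolvents, and $J$, preserve positivity by the maximum principle. The values on constants are immediate. ∎

Since $W''\le1<\alpha$ on $[0,1]$, we can fix a compact interval $\mathcal I$, with $[0,1]$ in its interior, on which $W''<\alpha$.

**Lemma 3.3 (Control of the SAV factor).** *Suppose that $|H|\le\sqrt\eta$ and that $\eta$ and $1/N$ are small. If all components of $U^0,\dots,U^n$ take values in $\mathcal I$, then $|\zeta_n-1|\le CN^{-2}$, with $C$ independent of $n$ and $\tau$.*

*Proof.* On the convex set of fields with values in $\mathcal I$, the integrand in (3.2) is bounded and concave. Hence $|\mathcal E_1|\le CN^d$, and $Q$ is concave there. For $i<n$,
$$r^{i+1}-r^i=DQ(U^i)[U^{i+1}-U^i]\ge Q(U^{i+1})-Q(U^i).$$
It follows that $r^n\ge Q(U^n)$.

The energy law gives $(r^{n+1})^2\le C_0+\mathcal E(U^0)\le C_0+CN^d$, so $|\zeta_n|\le1+CN^d/C_0$. Now (3.4) shows that $\|U^{n+1}\|_\infty\le C$. Therefore $|r^{n+1}-r^n|\le CN^d/Q(U^n)$, which yields $\zeta_n\ge1-CN^d/C_0$. ∎

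## 4 Theoretical Analysis

### 4.1 Notation and Noise Estimates

In the proofs of this section, the unit of length is $\varepsilon$ pixels. Lengths written as multiples of $R$ remain in pixels. Constants $c,C$ and the symbol $O(\cdot)$ depend only on $d,m,M,\varepsilon,\alpha,\beta$. We choose $\iota>0$ small in terms of these constants, and then take $R$ large in terms of $\iota$. Set
$$k=d-1,\qquad\eta=\frac1{\iota R},\qquad\rho=\iota\sqrt\eta,\qquad\ell=\log\frac1\eta,\qquad\kappa=\frac{\eta\sigma}\delta .$$
Thus $H=\eta f+\kappa\xi$, where $f=(I^0-\theta)/\delta$ satisfies $|f|\le M$. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm.

If all fields other than $u_a=v$ vanish, then $\Phi_0\Phi_a$ equals $g(v)=e^{\beta v}/(e^{\beta v}+m)^2$. We shall construct barriers for the operator
$$\mathcal S(v)=-\Delta v+W'(v)-g(v)H .$$
The profile $q(z)=(1+e^{-z})^{-1}$ satisfies
$$q'=q(1-q),\quad q''=W'(q),\quad W''(q)=1-6q',\quad\int q'=1,\quad\int (q')^2=\tfrac16 .$$
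Let $\phi=6g(q)q'$ and $\phi_0=\frac12\int\phi$. Fix $T\ge6$ so that
$$(M+1)\int_{|y|\ge T-5}\phi(y)\,dy\le\phi_0. \tag{4.1}$$

**Reference surfaces.** On $\{|z_a|\le R/2\}$ we have $|\nabla^2z_a|\le C/R$. Mollify $z_a$ at unit scale with an even kernel, and let $\widetilde E_a$ be the set where the result is positive. Near $\partial E_a$, mollification changes $z_a$ and its gradient by $O(1/R)$, and the new second and third derivatives are $O(1/R)$. In particular $|z_{\widetilde E_a}-z_a|\le C/R$. For boundary points $x,y$ of $\widetilde E_a$, the normal component of $y-x$ at $x$ is at most $C|y-x|^2/R$. So the boundary has reach at least $cR$ [21, Theorem 4.18].

Let $\mathcal A$ consist of the sets $\widetilde E_a$ and all balls of radius $R/4$ centered at pixels. For $A\in\mathcal A$, use normal coordinates $(s,z)$, where $s\in\Sigma=\partial A$ and $z=z_A$. The second fundamental form and its derivative are $O(1/R)$. Hence, for $|z|\le3\ell$,
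$$\Delta v=v_{zz}+\Delta_\Sigma v+O(R^{-1})\big(|v_z|+\ell|\nabla_sv|+\ell|\nabla_s^2v|\big). \tag{4.2}$$

Let $\Sigma_\eta$ be $\Sigma$ with distances multiplied by $\sqrt\eta$. Its curvature tends to zero as $R\to\infty$, and its unit balls have volume comparable to one. The kernel $G(x,y)$ of $(1-\Delta)^{-1}$ on each component satisfies, with $r=\operatorname{dist}(x,y)$,
$$G\le Cr^{-1/2}e^{-cr},\qquad|\nabla G|\le Cr^{1-k}e^{-cr},\qquad|\nabla_x\nabla_yG|\le Cr^{-k}e^{-cr}. \tag{4.3}$$
For $k=1$ this follows from the explicit kernel on a circle. For $k=2$, the Li–Yau estimate [22] bounds the heat kernel under $\operatorname{Ric}\ge-K$ by
$$C|B_{\sqrt t}(x)|^{-1/2}|B_{\sqrt t}(y)|^{-1/2}e^{CKt-r^2/(5t)}.$$
Interior gradient estimates cost a factor $\min(t,1)^{-1/2}$ in each variable, and integration against $e^{-t}dt$ gives (4.3). By volume comparison, the factor $e^{-cr}$ dominates the volume growth when $R$ is large.

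**Averaged noise.** Let $\chi_b$ be a smooth cutoff equal to one on $[-b,b]$ and zero outside $[-b-1,b+1]$. For a function $v$ on $\mathbb T$ and $|h|\le T+5$, define
$$\bar v(s,h)=\int\chi_\ell(z)\,v(s,z)\,\phi(z+h)\,dz .$$
On $\Sigma$, set
$$\Psi(\cdot,h)=(\eta-\Delta_\Sigma)^{-1}\kappa\bar\xi(\cdot,h),\qquad X=\nabla_s\Psi,\qquad p(s)=\frac1\iota\int_{|h|\le T+5}\sum_{i=0}^2|\partial_h^iX(s,h)|^2dh .$$
The one-dimensional Sobolev inequality gives
$$X^*(s):=\sup_h\big(|X|+|\partial_hX|\big)\le C\sqrt{\iota p(s)}. \tag{4.4}$$

**Lemma 4.1 (Noise bounds).** *Suppose that $\delta^2R^{k/2}\ge C\iota^{-3}\sigma^2\log N$ with $C$ large. With probability at least $1-1/N$, we have $\|H\|_{\rm Lip}\le\rho$ and, for all $A\in\mathcal A$, $|h|\le T+5$ and $i\le2$,*
$$|\partial_h^i\Psi|\le\iota,\qquad\|\partial_h^iX(\cdot,h)\|_{C^1(\Sigma)}\le C\rho\sqrt\ell,\qquad\|p\|_{\rm Lip}\le\rho .$$
*On the same event, $\|p\|_{L^4(B)}\le\iota\eta$ for every unit ball $B$ of $\Sigma_\eta$.*

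*Proof.* Put $\varsigma=(\sigma/\delta)\eta^{k/4}$. By assumption, $\varsigma\sqrt{\log N}\le c\iota$ with $c$ as small as needed. Since $\kappa\le\varsigma\sqrt\eta$, the bound on $H$ follows from $|f|\le M$ and the event $\max_j|\xi_j|\le C\sqrt{\log N}$.

On $\Sigma_\eta$ we have $\Psi=G[\kappa\bar\xi/\eta]$, and its gradient has length $\eta^{-1/2}|X|$. By Cauchy–Schwarz,
$$\|\eta^{-1}\kappa\,\partial_h^i\bar\xi(\cdot,h)\|_{L^2(\Sigma_\eta)}\le C\varsigma\Big(\sum_j\xi_j^2\Big)^{1/2}. \tag{4.5}$$
By (4.3), $\partial_h^i\Psi(s,h)$ therefore has standard deviation at most $C\varsigma$.

For the gradient, split the kernel at $r=\sqrt\eta$. The outer part has $L^2$ norm at most $C\sqrt\ell$. The inner part has $L^1$ norm at most $C\sqrt\eta$, and acts on variables of standard deviation at most $C\kappa/\eta$. So $\eta^{-1/2}\partial_h^iX$ has standard deviation at most $C\varsigma\sqrt\ell$.

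On the event above, these fields have Hölder constants in $(s,h)$ bounded by a power of $N$. A union bound over a net of polynomial size gives $|\partial_h^i\Psi|\le\iota$ and $|\partial_h^iX|\le\rho\sqrt\ell$. The function $\Delta_\Sigma\partial_h^i\Psi$ then has Lipschitz norm $O(\rho)$. Schauder estimates on unit balls of $\Sigma$ give the $C^1$ bound, and hence $\|p\|_{\rm Lip}\le C\iota\eta\ell\le\rho$.

Finally, $\mathcal N_B=\|(\iota p/\eta)^{1/2}\|_{L^8(B)}$ is a seminorm of the vector $(\xi_j)$. Gaussian moment bounds give $\mathbb E\mathcal N_B\le C\varsigma\sqrt\ell$. The kernel $\nabla G$ is bounded in $L^{8/5}$ in each variable, so it maps $L^2$ to $L^8$. By (4.5) and Minkowski's inequality, $\mathcal N_B$ is $C\varsigma$-Lipschitz. Gaussian concentration and a union bound over a covering by unit balls give
$$\mathcal N_B\le C\varsigma\big(\sqrt\ell+\sqrt{\log N}\big)\le\iota$$
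for all $B$. The constants can be chosen so that the total failure probability is at most $1/N$. ∎

The rest of the section takes place on this event. For $d=3$ the lemma bounds $p$ by $\iota\eta$ only on average. We therefore build $p$ into the barriers, which avoids the loss of a logarithm.

### 4.2 Barriers That Bend with the Noise

The first corrector displaces the surface so that its curvature balances the noise at the displaced position.

**Lemma 4.2 (Displacement of the interface).** *For $A\in\mathcal A$, $|t|\le T+4$ and either sign, there is $h=h_t^\pm\in C^2(\Sigma)$ such that*
$$|h-t|\le\tfrac12,\qquad|h_t^\pm-h_{t'}^\pm|\le2|t-t'|,\qquad|\nabla h|+|\nabla^2h|\le C\rho\sqrt\ell,$$
*and*
$$|\nabla h|^2+\big|\Delta_\Sigma h+\kappa\bar\xi(s,h)\pm6p\big|\le C\iota(p+\eta). \tag{4.6}$$

*Proof.* We solve
$$(\eta-\Delta_\Sigma)(h-t)=-\operatorname{div}\big[X(s,h(s))\big]\pm6p. \tag{4.7}$$
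Let $\widetilde X$ be the gradient of $\Psi$ on $\Sigma_\eta$. There (4.7) reads
$$h(x)=t+\int\nabla_yG(x,y)\cdot\widetilde X(y,h(y))\,dy\pm6G[p/\eta](x).$$
By (4.4) and Lemma 4.1, $\eta^{-1/2}X^*$ has $L^8$ norm $O(\iota)$ on unit balls. Since $r^{1/2-k}$ is locally in $L^{8/7}$,
$$\sup_x\int r^{1/2-k}e^{-cr}\eta^{-1/2}X^*(y)\,dy\le C\iota. \tag{4.8}$$
Similarly, $\|G[p/\eta]\|_{C^1(\Sigma_\eta)}\le C\iota$. The fixed-point map thus preserves $\{\|h-t\|_\infty\le1/2\}$ and contracts by a factor $C\iota$. This gives $h$ and the first two estimates.

By (4.3), the $C^{1/2}$ seminorm of the integral term is also bounded by (4.8). Hence $|h(x)-h(y)|\le C\iota r^{1/2}$ on $\Sigma_\eta$. Elliptic regularity then gives $h\in C^{2,1/2}$.

To bound the gradient at $x$, freeze $h_0=h(x)$. Since $G[-\Delta\Psi]=\Psi-G\Psi$,
$$\nabla h(x)=\widetilde X(x,h_0)+\int\nabla_x\nabla_yG(x,y)\big[\widetilde X(y,h(y))-\widetilde X(y,h_0)\big]dy+O(\iota).$$
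The bracket is at most $C\iota r^{1/2}\eta^{-1/2}X^*(y)$. By (4.8), the integral converges absolutely and is $O(\iota^2)$. Returning to $\Sigma$, we obtain $|\nabla h|\le X^*+C\rho$.

Expanding (4.7) gives
$$-\Delta_\Sigma h=\kappa\bar\xi(s,h)\pm6p-\eta\Psi(s,h)-\partial_hX\cdot\nabla h-\eta(h-t).$$
Together with (4.4), this proves (4.6). In particular $|\Delta_\Sigma h|\le C\rho$. Interior estimates on unit balls of $\Sigma$ now bound $\nabla h$ in $C^{1/2}$ by $C\rho\sqrt\ell$. The right side above then obeys the same bound in $C^{1/2}$, and Schauder's estimate bounds $\nabla^2h$. ∎

The second corrector removes the part of the forcing that is orthogonal to $q'$.

**Lemma 4.3 (Correction of the profile).** *For each constant $|h|\le T+5$ and either sign, there is a function $Z=Z^\pm(s,z;h)$ on $\Sigma\times\mathbb R$ such that*
$$(-\Delta_\Sigma-\partial_z^2+1-6q')Z=g(q)\chi_\ell H\pm p-\big(\bar H(s,h)\pm6p\big)q', \tag{4.9}$$
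*where $q$ and $q'$ are evaluated at $z+h$. Moreover, $|\partial_h^i\nabla_{s,z}^jZ|\le C\rho$ for $i,j\le2$.*

*Proof.* Denote the right side by $\mathcal F$. Its first two $h$-derivatives, and $\mathcal F$ itself, have Lipschitz norm $O(\rho)$. Also $\int\mathcal Fq'\,dz=0$ for each $s$.

We use the classical Darboux factorization. For $\mathcal D=\partial_z-(1-2q)$ and $\mathcal D^*=-\partial_z-(1-2q)$,
$$\mathcal D^*\mathcal D=-\partial_z^2+1-6q',\qquad\mathcal D\mathcal D^*=-\partial_z^2+1-2q' .$$
The function
$$b=-\frac1{q'}\int_{-\infty}^z\mathcal Fq'=\frac1{q'}\int_z^\infty\mathcal Fq'$$
satisfies $\mathcal D^*b=\mathcal F$. Use the first formula when $z+h\le0$ and the second otherwise. Since $q'(y)\asymp e^{-|y|}$ and $|q^{(i)}|\le C_iq'$ for $i\ge1$, we get $|\partial_h^ib|\le C\rho$.

Because $1-2q'\ge1/2$, the equation $(-\Delta_\Sigma+\mathcal D\mathcal D^*)Y=b$ has a unique bounded solution. The maximum principle, applied also to the $h$-derivatives of the equation, gives $|\partial_h^iY|\le C\rho$. Interior estimates give the same bound for $\nabla\partial_h^iY$. Then $Z=\mathcal D^*Y$ solves (4.9) and satisfies $|\partial_h^iZ|\le C\rho$. Schauder estimates for (4.9) and its $h$-derivatives complete the proof. ∎

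Let $z_*=\ell/2+2$. Choose a smooth, concave, nondecreasing function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$, $\Omega(y)\le y$, and $\Omega=1$ on $[2,\infty)$. Put $\omega(z)=\Omega(\sqrt\eta\cosh z)$. Concavity gives $y\Omega'(y)\le\Omega(y)$, so
$$\omega''\le\omega,\qquad|\omega'|\le1,\qquad q'(z+h)\,\omega\le C\sqrt\eta,\qquad\omega=1\ \text{ for }|z|\ge z_*. \tag{4.10}$$

Let $\hat q$ be smooth and nondecreasing, equal to $q$ on $[-2\ell,2\ell]$, and equal to $0$ or $1$ outside $[-2\ell-1,2\ell+1]$. We can arrange that $\|\hat q-q\|_{C^2}\le C\eta^2$. With $h=h_t^\pm(s)$ and $\nu=\phi_0\eta/6$, define
$$V^\pm_{A,t}=V\pm\Theta,\qquad V=\hat q(z+h)+\chi_{z_*}(z)Z^\pm(s,z;h),\qquad\Theta=\nu+\sqrt{\iota\eta}\,\omega(z).$$
For $|z|\ge3\ell$ this means $V=\mathbf 1_A$, so $V^\pm_{A,t}\in C^2(\mathbb T)$.

**Proposition 4.4 (Strict barriers).**

1. *We have $0\le V\le1$ and $|V^\pm_{A,t}-V^\pm_{A,t'}|\le C|t-t'|$.*
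2. *If $\mp\bar f(s,h)\ge\phi_0$ whenever $s\in\Sigma$ and $|h-t|\le1/2$, then*
$$\pm\mathcal S(V^\pm_{A,t})\ge\frac\nu2+\rho\,\mathbf 1_{\{|z_A|\ge z_*\}}. \tag{4.11}$$
3. *If $A,A'\in\mathcal A$ are balls of radius $R/4$ whose centers are at distance at most $2$, then $V^-_{A',-T-4}\le V^-_{A,-T}$.*

*Proof.* For $|z|\le z_*+3$, the quantities $q$, $1-q$ and $q'$ at $z+h$ are at least $c\sqrt\eta$. They dominate $|Z|\le C\iota\sqrt\eta$. Together with Lemmas 4.2 and 4.3, this proves part 1.

For part 2, first let $|z|\le z_*$. The error in (4.2) is $O(1/R)=O(\iota\eta)$. Differentiating $Z$ through $h(s)$ produces the terms
$$2\nabla_s\partial_hZ\cdot\nabla h+\partial_h^2Z\,|\nabla h|^2+\partial_hZ\,\Delta_\Sigma h=O(\rho^2+|\nabla h|^2).$$
Taylor expansion of $W'$ and $g$, followed by (4.6) and (4.9), gives
$$\begin{aligned}\mathcal S(V)&=-q'\Delta_\Sigma h+\mathcal F-g(q)H+O(\iota\eta+|\nabla h|^2)\\&=-\eta\bar f\,q'\pm p+O\big(\iota(p+\eta)\big).\end{aligned}$$
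The noise has cancelled, and the term $\pm p$ absorbs the error $O(\iota p)$. For $|z|\ge z_*$, the same derivative bounds give $\mathcal S(V)=O(\rho)$.

Read $q'$ as zero for $|z|>3\ell$. By (4.10),
$$\begin{aligned}\pm\big(\mathcal S(V\pm\Theta)-\mathcal S(V)\big)&=-\Delta\Theta+(1-6q')\Theta+O(\iota\eta)\\&\ge\nu-6\nu q'+\sqrt{\iota\eta}\,\mathbf 1_{\{|z|\ge z_*\}}-C\sqrt\iota\,\eta .\end{aligned}$$
Adding the two estimates, we find
$$\pm\mathcal S(V^\pm_{A,t})\ge(\phi_0\eta-6\nu)q'+\nu-C\sqrt\iota\,\eta+(\sqrt{\iota\eta}-C\rho)\mathbf 1_{\{|z|\ge z_*\}}.$$
The first term vanishes, and (4.11) follows for small $\iota$.

For part 3, the argument of $\hat q$ for $A'$ is smaller than that for $A$ by at least one. Where $|z_A|\le z_*+3$, the profiles therefore differ by at least $c\sqrt\eta$. This dominates the remaining terms, which are $O(\sqrt{\iota\eta})$. Elsewhere both correctors are cut off and both offsets agree, so the monotonicity of $\hat q$ suffices. ∎

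### 4.3 Separation and Boundary Localization

All lengths in the following statement are in pixels.

**Theorem 4.5 (Separation at the optimal contrast).** *Fix $d\in\{2,3\}$, $m\ge1$, $M\ge1$, $\beta>0$ and $1<\alpha<\varepsilon^2$. There are constants $e_*,\Lambda,C_*$ with the following property.*

*Let $R\ge C_*$ and $N\ge16R$. Let $I^0$ be admissible with collar width $w\ge2e_*$. If $m\ge2$, assume that $\operatorname{dist}(E_a,E_b)\ge2\varepsilon\log R$ for $a\ne b$. Suppose that*
$$\delta^2R^{(d-1)/2}\ge C_*\sigma^2\log N, \tag{4.12}$$
*and take $\lambda=\Lambda/(\delta^2R)$. With probability at least $1-1/N$, for all seeds, all $\tau\ge\tau_0$ and all $C_0\ge N^{d+2}$, the scheme (3.3) satisfies, for each $a\ge1$:*

1. *$\widehat E_a^n\subset\{z_a>-e_*\}$ for every $n\ge0$;*
2. *$\widehat E_a^n$ is $e_*$-accurate for $E_a$ for every $n\ge C_*RD_a$, where $D_a$ is the intrinsic diameter of $E_a$.*

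*Proof.* Take $e_*=\varepsilon(T+3)$ and $\Lambda=1/(4\beta\iota)$, so that $\eta=1/(\iota R)$. We work on the event of Lemma 4.1 and return to the length unit $\varepsilon$.

**Step 1: choice of barriers.** Let $E_a'=\{z_a\ge R/4\}$. Call a ball $A\in\mathcal A$ of radius $R/4$ *interior* if its center is within one pixel of $E_a'$. Then $z_a\ge z_A-1$, so $f\ge1$ on $\{z_A\ge4\}$. By (4.1), $\bar f\ge\phi_0$ for $h\le-T+1$. Hence $V^-_{A,t}$ satisfies (4.11) for $t\in[-T-4,-T]$.

In the collar, $f\le-1$ on $\{-2T\le z_{\widetilde E_a}\le-4\}$. By (4.1) again, $V_a^+:=V^+_{\widetilde E_a,T}$ satisfies (4.11). For all these barriers,
$$\{|z_A|<z_*\}\subset\{z_a\ge-\ell\}. \tag{4.13}$$

**Step 2: reduction to one field.** We shall prove by induction that
$$|u_0^n|\le\rho,\qquad-\rho\le u_a^n\le V_a^+\quad(a\ge1). \tag{4.14}$$
This holds for $n=0$, because $V_a^+\ge0$ everywhere and $V_a^+\ge1$ on the support of the seed.

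Assume (4.14) up to time $n$. All fields then take values in $\mathcal I$, and Lemma 3.3 gives $|\zeta_n-1|\le C\eta^2$. Put $\psi(v)=\alpha v-W'(v)+g(v)H$. This is nondecreasing and uniformly Lipschitz in $v\in\mathcal I$. For $a\ge1$, write (3.4) as
$$u_a^{n+1}=P\big[Ju_a^n+\psi(u_a^n)+\mathcal R_a^n\big],\qquad\mathcal R_a^n=\big(\Phi_0\Phi_a-g(u_a^n)\big)H+O(\eta^2).$$
We have $|\mathcal R_a^n|\le\rho$ everywhere. On $\{z_a\ge-\ell\}$, every other seeded structure is at distance at least $\ell$. There (4.14) gives $|u_b^n|\le C\sqrt{\iota\eta}$ for all $b\ne a$, and so $|\mathcal R_a^n|\le C\iota\eta\le\nu/4$.

For any $v\in C^2(\mathbb T)$,
$$u_a^{n+1}-v=P\big[J(u_a^n-v)+\psi(u_a^n)-\psi(v)-\mathcal S(v)+\mathcal R_a^n\big]. \tag{4.15}$$
By (4.11) and (4.13), each barrier of Step 1 satisfies $\pm\mathcal S(v)\ge|\mathcal R_a^n|+\nu/4$.

**Step 3: absence of leakage.** For $v=V_a^+$, the bracket in (4.15) is nonpositive. Proposition 3.2 gives $u_a^{n+1}\le V_a^+$.

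For the constant bounds, note that $|F_a|\le\rho/4$ for every $a\ge0$, while $W'(\pm\rho)=\pm\rho+O(\rho^2)$. Since $\alpha v-W'(v)$ increases on $\mathcal I$, (3.4) gives $u_a^{n+1}\ge-\rho$ for $a\ge0$ and $u_0^{n+1}\le\rho$.

This closes the induction. As $V_a^+<1/2$ on $\{z_a\le-T-3\}$, the first assertion follows.

**Step 4: motion through the noise.** Let $v=V^-_{A,t}$ with $A$ interior and $t\in[-T-4,-T]$. The margin $\nu/4$ in (4.15) gives $c>0$, independent of $\tau\ge\tau_0$, such that
$$u_a^n\ge v-c\eta\quad\Longrightarrow\quad u_a^{n+1}\ge v. \tag{4.16}$$

Suppose that $u_a^n\ge V^-_{A,-T}$. Let $A'$ be an interior ball whose center is within two pixels of that of $A$. By part 3 of Proposition 4.4, $u_a^n\ge V^-_{A',-T-4}$. By part 1 and (4.16), we may increase $t$ by a fixed multiple of $\eta$ at each iteration. After $C/\eta$ iterations, $u_a$ lies above $V^-_{A',-T}$. By (4.16) it stays there.

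**Step 5: filling the structure.** Let $A_0$ be the ball of radius $R/4$ centered at a pixel nearest to the center of the seed ball. It is interior, and $u_a^0\ge V^-_{A_0,-T}$.

The map $\pi(x)=x+(R/4-z_a)_+\nabla z_a$ retracts $E_a$ onto $E_a'$ and stretches paths by a bounded factor. Given $x\in E_a$, there is thus a path in $E_a'$, of length at most $CD_a$, from the center of the seed ball to $\pi(x)$. Rounding it to pixels gives a chain of at most $CD_a$ interior balls to which Step 4 applies.

Let $A$ be the last ball of the chain. Then $u_a^n\ge V^-_{A,-T}$ for all $n\ge CD_a/\eta$. If $z_a(x)\ge T+3$, then $z_A(x)\ge T+2$, and therefore
$$u_a^n(x)\ge q(3/2)-C\sqrt{\iota\eta}>1/2 .$$
This proves the second assertion. ∎

**Remark 4.6 (Gaps of bounded width).** The logarithmic distance is required only between structures seeded in the same run. With one seed per run, a gap of width $2e_*$ suffices. In particular, for $w\ge e_*+1$, two runs resolve the image of Proposition 2.3 under (4.12). The comparison is with global minimizers of (2.1); we make no claim about level-set gradient flows.

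**Corollary 4.7 (Lower contrast and wider gaps).** *Let $b$ be a divisor of $N$ with $b\le R/C_*$. Assume that the collars have width at least $(2e_*+1)b$, that seeded structures are at distance at least $2\varepsilon b\log R$, and that*
$$\delta^2b^{(d+1)/2}R^{(d-1)/2}\ge C_*\sigma^2\log N .$$
*Apply the scheme to the image averaged over blocks of $b^d$ pixels. With probability at least $1-b/N$, its output is $e_*b$-accurate for all large $n$.*

*Proof.* The pixels of a block lie within distance $b-1$ of its center, so the averaged image is admissible. Its parameters are $N/b$, $R/b$ and $\sigma b^{-d/2}$, and its noise is again independent and Gaussian. Apply Theorem 4.5. ∎

## 5 Comparison with the Information-Theoretic Limits

Both lower bounds use the standard second-moment inequality. Let $\mathbb P_0$ be the law of a noisy image. Let $\mathbb P_1$ be the law after the mean is shifted by $2\delta$, in a fixed direction, on an independent random set $\Gamma$ of pixels. If $\Gamma'$ is an independent copy of $\Gamma$, then
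$$4\,\|\mathbb P_1-\mathbb P_0\|_{\rm TV}^2\le\mathbb E\exp\big(4\delta^2|\Gamma\cap\Gamma'|/\sigma^2\big)-1. \tag{5.1}$$

### 5.1 Boundary Accuracy

The next result applies the classical bump construction [8] in our parameters.

**Theorem 5.1 (No method localizes better).** *There is $c>0$ with the following property. Let $R$ be large, $N\ge16R$ and $1\le e\le\sqrt R$, and suppose that*
$$\delta^2e^{(d+1)/2}R^{(d-1)/2}\le c\sigma^2\log N .$$
*Then there is a finite family of $R$-regular sets with a common seed such that every estimator is $e$-accurate with probability at most $2/3$ on the two-level image of one of them. The estimator may know the seed and all parameters.*

*Proof.* Let $S_0=\{-8R<x_d<0\}$. Fix a smooth function $0\le\varphi\le1$, supported in the unit ball of $\mathbb R^{d-1}$, with $\varphi(0)=1$. Let $L=C\sqrt{eR}$. Obtain $S_i$ by raising the upper face of $S_0$ to the graph of $4e\,\varphi((x'-x_i')/L)$.

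For large $C$ this function has Hessian at most $1/R$, so $S_i$ is $R$-regular. We can choose $n\ge c'N^{1/4}$ bumps with disjoint supports. Each changes at most $C'eL^{d-1}$ pixels.

For a uniformly chosen bump, the right side of (5.1) is at most
$$n^{-1}\exp(4C'\delta^2eL^{d-1}/\sigma^2)=O(N^{-1/8}),$$
provided $c$ is small.

The point $(x_i',2e)$ has signed distance $2e$ for $S_i$ and $-2e$ for $S_0$. So no set is $e$-accurate for both. The success probability for $S_0$ and the average success probability for the $S_i$ therefore sum to at most $1+o(1)$. ∎

Taking $e=e_*$ shows that (4.12) is sharp up to its constant. Taking $e=e_*b\le\sqrt R$ shows the same for Corollary 4.7.

### 5.2 Detection of the Gap

Let $d=2$ and $N=16R$, with integers $1\le w\le R$. Under the null hypothesis, $I^0$ is the two-level image of the band $\{|x_2|<6R\}$. Under the alternative, a gap $\{|x_2-v(x_1)|\le w\}$ is removed from the band, where $v\in C^{1,1}$ is periodic and
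$$|v|\le R,\qquad|v'|\le1,\qquad|v''|\le1/R. \tag{5.2}$$
This leaves two $R$-regular structures with collars of width $w$.

In this notation, [9, Proposition 3] shows that detection of such a band is impossible when $\delta^2w^{3/2}R^{1/2}(\log R)^3=o(\sigma^2)$. The scan statistic of [9] succeeds when $\delta^2w^{3/2}R^{1/2}/\sigma^2\to\infty$. We remove the logarithm. As in [9, 23], the method is to choose a random path that rarely meets an independent copy.

**Theorem 5.2 (Undetectable gaps).** *For every $\vartheta>0$ there is $c>0$ such that, if $\delta^2w^{3/2}R^{1/2}\le c\sigma^2$, the false-alarm probability and the worst-case miss probability of every test sum to at least $1-\vartheta$.*

*Proof.* **Step 1: a random gap.** Let $L=\sqrt{wR}$ and $n=\lfloor8R/L\rfloor$. For $0\le i<n$, define $v_i$ on $[0,8R]$ by
$$v_i(0)=0,\qquad v_i'(x)=\min\{(x-iL)_+,L\}\,\frac{8R-x}{8R-iL}.$$
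Let $Y_i$ be independent and uniform on $[-1,1]$. For $K\ge1$, put
$$v=\frac1{32(K+1)R}\sum_iY_iv_i .$$
Since $v'(0)=v'(8R)=0$, the even periodic extension of $v$ is $C^{1,1}$.

On $[iL,(i+1)L]$ we have $|v_i''|\le1$. To the right of that interval, $v_i''$ is a constant of modulus at most $1/(n-i)$. Kolmogorov's maximal inequality therefore gives $|v''|\le1/(32R)$ with probability at least $1-K^{-2}$. On this event (5.2) holds. Choose $K$ with $K^{-2}\le\vartheta/2$. The constants below may depend on $K$.

**Step 2: anti-concentration.** Let $\tilde v$ be an independent copy of $v$. Let $\mathcal G_x$ be generated by the coefficients of both copies with $iL<x$. It determines both functions on $[0,x]$.

Suppose that $0\le x<y\le8R$ and $y-x\ge8L$. At least $(y-x)/(8L)$ indices satisfy $x\le iL\le x+(y-x)/4$. For each of them, $v_i'\ge L/2$ on $[(i+1)L,(iL+y)/2]$, so $v_i(y)\ge L(y-x)/8$.

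Given $\mathcal G_x$, the variable $v(y)-\tilde v(y)$ thus has standard deviation at least $c'w((y-x)/L)^{3/2}$. Its law is log-concave, and a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [24, Lemma 5.5]. Hence, for all $0\le x\le y\le8R$,
$$\mathbb P\big(|v(y)-\tilde v(y)|\le2w\ \big|\ \mathcal G_x\big)\le C\big(1+(y-x)/L\big)^{-3/2}.$$
The sum of the right side over integers $y\ge x$ is at most $CL$.

**Step 3: the second moment.** Let $S$ count the integers $y\in[0,8R]$ with $|v(y)-\tilde v(y)|\le2w$. Ordering the indices and conditioning successively gives $\mathbb ES^j\le j!\,(CL)^j$, as in Khas'minskii's lemma. The two gaps share at most $6wS$ pixels. So the right side of (5.1) is at most
$$\sum_{j\ge1}\big(C\delta^2wL/\sigma^2\big)^j .$$
Since $wL=w^{3/2}R^{1/2}$, the total variation distance is at most $\vartheta/2$ when $c$ is small. Adding the probability that (5.2) fails proves the theorem. ∎

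## 6 Conclusions

With seeds and fixed fitting constants, the softmax Cahn–Hilliard scheme locates a weak boundary to within $O(1)$ pixels down to the contrast
$$\delta\asymp\sigma R^{-(d-1)/4}\sqrt{\log N},\qquad d=2,3.$$
No method achieves this accuracy at a contrast of smaller order. The scheme reaches the limit without oriented filters or a search over curves, because the tension of the front averages the noise along the boundary. Chan–Vese minimizers need a contrast larger by a power of $R$.

Three questions remain open. The first is whether the result survives when the fitting constants are updated at each step. The second is the effect of a fixed spatial grid. The third is whether structures seeded in the same run need the logarithmic distance assumed in Theorem 4.5.

## References

[1] D. Mumford and J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. Pure Appl. Math.* 42, 1989.

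[2] T. Chan and L. Vese. Active contours without edges. *IEEE Trans. Image Process.* 10, 2001.

[3] L. Cohen. On active contour models and balloons. *CVGIP: Image Understanding* 53, 1991.

[4] Z. Li, J. Sun, F. Song and Z. Guo. A smooth phase-separation model for weak-boundary segmentation of homogeneous structures. arXiv:2607.22053.

[5] J. Shen, J. Xu and J. Yang. The scalar auxiliary variable (SAV) approach for gradient flows. *J. Comput. Phys.* 353, 2018.

[6] G. Karali and M. Katsoulakis. The role of multiple microscopic mechanisms in cluster interface evolution. *J. Differential Equations* 235, 2007.

[7] S. Knüttel. *New Diffuse Approximations of the Willmore Energy, the Mean Curvature Flow, and the Willmore Flow.* Dissertation, TU Dortmund, 2023.

[8] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.

[9] E. Arias-Castro, E. Candès and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.* 39, 2011.

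[10] E. Arias-Castro, B. Efros and O. Levi. Networks of polynomial pieces with application to the analysis of point clouds and images. arXiv:0709.0258.

[11] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler and R. Basri. On detection of faint edges in noisy images. arXiv:1706.07717.

[12] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. arXiv:1603.09388.

[13] A. Chambolle, V. Duval, G. Peyré and C. Poon. Geometric properties of solutions to the total variation denoising problem. arXiv:1602.00087.

[14] A. Larkin and Yu. Ovchinnikov. Pinning in type II superconductors. *J. Low Temp. Phys.* 34, 1979.

[15] N. Dirr, P. Dondl and M. Scheutzow. Pinning of interfaces in random media. arXiv:0911.4254.

[16] P. Dondl, M. Jesenko and M. Scheutzow. Pinning of interfaces in a random medium with zero mean. *Interfaces Free Bound.* 23, 2021.

[17] J. Fischer and J. Ingmanns. Quantitative homogenization of forced geometric motions through random fields of obstacles. arXiv:2603.12179.

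[18] X. Chen. Generation and propagation of interfaces for reaction-diffusion equations. *J. Differential Equations* 96, 1992.

[19] N. Dirr and N. K. Yip. Pinning and de-pinning phenomena in front propagation in heterogeneous media. *Interfaces Free Bound.* 8, 2006.

[20] W. Feldman and P. Morfe. The occurrence of surface tension gradient discontinuities and zero mobility for Allen–Cahn and curvature flows in periodic media. arXiv:2108.00558.

[21] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[22] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.

[23] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[24] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
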